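# Competing with Suboptimal Experts via Width-Based Active Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner that observes rewards in an unknown episodic environment and may occasionally ask an expert for its action. The expert may be suboptimal and stochastic. We assume only that its action-value function lies in a known class $\mathcal F$. The learner must come within $\epsilon$ of the expert's value using polynomially many episodes and as few queries as possible. For linear classes, Amortila et al. (2022) obtained a query bound logarithmic in $1/\epsilon$ under deterministic dynamics and resets, leaving open stochastic dynamics and online access.

We show that the optimal dependence on the accuracy in this open case is $1/\sqrt\epsilon$. Our algorithm makes $\widetilde O(H^4\log|\mathcal F|\cdot\min\{1/\epsilon,\ d_E/\sqrt\epsilon\})$ queries, where $H$ is the horizon and $d_E$ is the eluder dimension. It needs no resets, action gap, or model of the expert's policy. We also prove that $\widetilde\Omega(d/\sqrt\epsilon)$ queries are necessary for $d$-dimensional linear classes, and $\widetilde\Omega(\log|\mathcal F|/\epsilon)$ for general classes, even with a simulator and a deterministic expert.

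## 1 Introduction

A function class that contains the right value function does not make reinforcement learning tractable. Even linear classes can require exponentially many samples (Weisz et al., 2021). An interactive expert removes this obstacle (Ross et al., 2011; Ross and Bagnell, 2014), but an expert's answer usually costs far more than an episode. We would therefore like rewards to do most of the work.

Amortila et al. (2022) asked how few expert queries suffice when exploration is limited to a polynomial budget. Their algorithm, DELPHI, competes with a deterministic and possibly suboptimal expert using $O(d\log(1/\epsilon))$ queries. It assumes resets and a linear *state*-value function. They extend it to linear *action*-value functions only under deterministic dynamics, and note that no online version is known. The difficulty is that the Bellman equation for action values averages the expert's choices over a random next state. Estimating this average directly costs $1/\epsilon^2$ queries.

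Our starting point is an idea of Sekhari et al. (2023a), developed for preference feedback. The width of a version space is an observable bound on what the learner can lose at the current state, so the version space can decide when to query. Exploring the uncertain actions then keeps the total width under control through the eluder dimension. Their query savings require a gap between actions. We remove this requirement by measuring the width *above a forecast of the learner's own return*. Our contributions are as follows.

- For any finite class, our algorithm BOREAL (*Branching rOllouts with foREcasts for Active imitation Learning*) makes $\widetilde O(H^4\log|\mathcal F|/\epsilon)$ queries. When the eluder dimension is $d_E$, it makes $\widetilde O(H^4d_E\log|\mathcal F|/\sqrt\epsilon)$ queries. Neither bound depends on the number of actions.
- Both exponents of $\epsilon$ are optimal. In particular, DELPHI's logarithmic guarantee cannot extend to linear action values under stochastic dynamics. The correct rate is $1/\sqrt\epsilon$, with or without resets.

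We know of no earlier bound better than $1/\epsilon^2$ for arbitrary experts and stochastic dynamics under this realizability assumption.

### 1.1 Related works

**Active queries.** Foster et al. (2021) use candidate action sets and confidence widths to adapt to gaps in contextual bandits. Sekhari et al. (2023a,b) bound the number of queries in imitation learning through the eluder dimension and a gap or margin. They assume that the feedback follows a known link function. We assume no model for the expert's answers, but we observe rewards.

**Imitation with value or reward classes.** Playing against a class of reward or value functions goes back at least to Syed and Schapire (2007); see also Swamy et al. (2021). Moulin et al. (2025) study offline imitation when the action values of all policies are realizable. Viano et al. (2026) study interactive imitation without rewards when only the expert's action values are realizable, which is our assumption. Methods that do not observe rewards need $\Omega(1/\epsilon^2)$ queries in general (Example 1). Rates of $1/\epsilon$ are known for realizable deterministic expert policies (Foster et al., 2024) and for optimal demonstrators in one-step problems (Joshi et al., 2025). Our action rule is close to the weighted vote in the latter paper.

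**Techniques.** Our weight update combines Prod (Cesa-Bianchi et al., 2007) with label-efficient sampling (Cesa-Bianchi et al., 2005). The forecasts adapt defensive forecasting (Vovk et al., 2005) and the two-point rounding of online multicalibration (Gupta et al., 2022). The version space uses Scheffé-type tests (Devroye and Lugosi, 2001). We count widths with the $\ell_1$ form (Liu et al., 2022) of the eluder argument of Russo and Van Roy (2013).

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$, and set $\operatorname{sgn}(0)=0$.

### 2.1 Imitation Learning with Rewards and Action Queries

Consider an unknown Markov decision process (MDP) with state space $\mathcal X$, finite action space $\mathcal A$, horizon $H$, rewards in $[0,1]$, and a fixed initial distribution. Each state includes its step index. The learner runs whole episodes $(x_1,a_1,r_1,\dots,x_H,a_H,r_H)$. A policy may be randomized and may use the history of the episode. We denote its expected return by $V^\pi$.

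The expert follows a Markov policy $\pi_e$ with action-value function $Q^{\pi_e}$. A query at the current state $x$ returns a fresh draw from $\pi_e(\cdot\mid x)$. The learner must output a policy $\hat\pi$ that runs without the expert and is *$\epsilon$-competitive*, meaning that $V^{\hat\pi}\ge V^{\pi_e}-\epsilon$. Throughout, $\epsilon\in(0,1)$.

**Assumption 1.** The learner knows a finite class $\mathcal F$ of functions $\mathcal X\times\mathcal A\to[0,H]$. Some $f^\star\in\mathcal F$ satisfies $\|f^\star-Q^{\pi_e}\|_\infty\le\xi:=\epsilon/(800H)$.

The tolerance $\xi$ lets us handle infinite classes by covering. The next example shows why rewards are needed.

**Example 1.** Take $H=1$ and two actions whose rewards are $0$ and $1$ in an unknown order. Let $\epsilon\le1/8$, and let the expert choose the better action with probability $1/2+2\epsilon$. An $\epsilon$-competitive policy must favor that action. Without rewards, the learner must find the direction of a coin's bias, which takes $\Omega(1/\epsilon^2)$ queries.

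### 2.2 Matching the Expert's Scores

All queries are made by a subroutine that we call a *matcher*. It has parameters $\eta\in(0,1/2]$ and $\kappa\ge0$, and keeps weights $\omega(k)$, initially $1$, on a finite index set.

At a state $x$, the matcher receives scores $G_k:\mathcal A\to\mathbb R$ and a *range* $b\ge0$. These satisfy $\kappa b\le1$ and $|G_k(a)-G_k(a')|\le b$ for all $k,a,a'$. It proposes
$$a\in\arg\max_{a'}\sum_k\omega(k)G_k(a'),$$
with ties broken by a fixed rule. To *train* the matcher, we query the expert with probability $\kappa b$. If an answer $\bar a$ is obtained, we update
$$\omega(k)\leftarrow\omega(k)\Big(1+\eta\,\frac{G_k(\bar a)-G_k(a)}{b}\Big).$$

## 3 Imitation Learning with Width-Based Active Queries

BOREAL runs for $T$ rounds and maintains a version space $\mathcal F_t\subseteq\mathcal F$. At each state $x$ it draws a forecast $v\in[0,H]$ of the return that it can still collect. The *width above the forecast* is
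$$w_t(x,v)=\max_{f\in\mathcal F_t}\max_{a\in\mathcal A}\big(f(x,a)-v\big)_+ .$$

**Trunk and branches.** Episodes follow paths in a small tree. Path $0$, the *trunk*, consists of the edges $(0,1),\dots,(0,H)$. For $i\in[H]$, path $i$ follows the trunk for $i-1$ steps and continues along the *branch* $(i,i),\dots,(i,H)$. The second coordinate of an edge is its step. Given $x$ and $v$, each edge prescribes an action $a$ and a gate $Z\in\{0,1\}$.

- Edge $(0,h)$ sets $Z=1$. Its action comes from its own matcher, with parameters $(\eta_0,\kappa_0)$, range $w_t(x,v)$, and scores
$$a\mapsto\min\{(f(x,a)-v)_+,\ w_t(x,v)\},\qquad f\in\mathcal F.$$
- Edge $(i,i)$ plays an action $a$ that maximizes $\max_{f\in\mathcal F_t}f(x,a)$. It sets $Z=\mathbf 1\{w_t(x,v)>0\}$ and records the *branch point* $z=(x,a)$.
- Edge $(i,h)$ with $h>i\ge1$ inherits $Z$ and $z$. Its action comes from its own matcher, with parameters $(\eta_1,\kappa_1)$, range $H$, and the following scores for all $f,f'\in\mathcal F$:
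$$Z\,(f(x,a)-v)_+,\qquad Z\,f(x,a),\qquad Z\operatorname{sgn}\big(f(z)-f'(z)\big)\,f(x,a).\tag{1}$$

The trunk thus seeks improvements over the forecast and queries in proportion to the width. A branch tries an optimistic action and then imitates the expert in order to measure that action's value.

**Forecasts.** Each edge $c$ carries the *tests* $g=Z$ and $g=Z\,\mathbf 1\{f(x,a)>v\}$ for $f\in\mathcal F$. One further test is called $\mathrm{root}$. The algorithm keeps a distribution $\lambda_t$ over all tests. For an edge $c$ leaving the current node, define
$$U_c(v)=\sum_g\lambda_t(c,g)\,g,\qquad U(v)=\sum_cU_c(v).$$
Here $g$ is evaluated at the action and gate that $c$ prescribes for $(x,v)$, and the second sum is over the edges leaving the node.

Each episode carries a number $D$, called its *flow*, which starts at $\lambda_t(\mathrm{root})$. We choose a forecast distribution $\mu$ on the grid $\{0,1/T,2/T,\dots,H\}$ as follows.

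1. If $U(0)\le D$, then $\mu$ is the point mass at $0$.
2. Otherwise, if $U(H)\ge D$, then $\mu$ is the point mass at $H$.
3. Otherwise, some grid point $v_0$ has $U(v_0)>D\ge U(v_0+1/T)$. Then $\mu$ mixes these two points so that $\mathbb E_{v\sim\mu}U(v)=D$.

To *run a path*, at each node we draw $v\sim\mu$, play the action of the path's edge $c$, and set $D\leftarrow U_c(v)$. We put $v_{H+1}=0$.

**The policy of round $t$.** The policy $\pi_t$ walks through the same tree but chooses its own edges. At each node it draws the pair $(v,c)$ with probability proportional to $\mu(v)U_c(v)$. It plays the prescribed action and sets $D\leftarrow U_c(v)$. If all these products vanish, it draws $v\sim\mu$ and takes a fixed edge. This policy makes no queries.

> **Algorithm 1: BOREAL**
>
> **Require:** class $\mathcal F$ and the parameters in (2).
>
> 1. Set $\mathcal F_1=\mathcal F$ and let $\lambda_1$ be uniform.
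> 2. For $t=1,\dots,T$, perform the following steps. All updates take effect when the round ends.
>    - Run the trunk, training the matcher of each edge $(0,h)$.
>    - For each $i\in[H]$, run path $i$, training only the matchers of the edges $(i,h)$ with $h>i$. Record the gate $Z_{t,i}$, the branch point $z_{t,i}$, and the return $R_{t,i}=\sum_{h\ge i}r_h$.
>    - For each edge $c=(i,h)$ and each of its tests $g$, set $\widehat\Delta_t(c,g)=g\cdot(r_h+v_{h+1}-v_h)$, using the episode of path $i$.
>    - Run $\pi_t$ once. Let $\widehat\Delta_t(\mathrm{root})$ be the trunk's forecast $v_1$ minus the return of this episode.
>    - For each test $k$, set $\lambda_{t+1}(k)\propto\lambda_t(k)\exp\big(\sqrt{L/T}\,\widehat\Delta_t(k)/(2H)\big)$.
>    - Let $\mathcal F_{t+1}$ consist of those $f\in\mathcal F_t$ for which
>    $$\max_{f'\in\mathcal F}\ \sum_{s\le t}\sum_{i\in[H]}Z_{s,i}\operatorname{sgn}\big(f(z_{s,i})-f'(z_{s,i})\big)\big(f(z_{s,i})-R_{s,i}\big)\le\beta.$$
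> 3. Return the policy that draws $t$ uniformly from $[T]$ and follows $\pi_t$.
>
> If the version space becomes empty, or a query would exceed the budget $n_{\max}$, stop and return an arbitrary policy.

### 3.1 Theoretical Analysis

**Definition 1 (Eluder dimension; Russo and Van Roy, 2013).** A state-action pair $z$ is $\alpha$-independent of $z_1,\dots,z_n$ if some $f,f'\in\mathcal F$ satisfy $\sum_j(f(z_j)-f'(z_j))^2\le\alpha^2$ and $f(z)-f'(z)>\alpha$. The eluder dimension $\dim_E(\mathcal F,\alpha_0)$ is the greatest length of a sequence in which, for a single $\alpha\ge\alpha_0$, every pair is $\alpha$-independent of its predecessors.

Define
$$d_E=\max\{1,\dim_E(\mathcal F,\sqrt\epsilon)\},\qquad \tilde d=3d_E\big(1+\ln(H/\epsilon)\big),\qquad L=\ln(5H^2|\mathcal F|^2).$$
We use the following parameters, whose constants are not optimized:
$$
\begin{gathered}
T=\Big\lceil\frac{2^{24}H^4L}{\epsilon^2}\Big\rceil,\qquad
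\beta=H^2T\sqrt\epsilon,\qquad
n_{\max}=2^{18}H^4L\min\Big\{\frac1\epsilon,\frac{\tilde d}{\sqrt\epsilon}\Big\},\\
\eta_0=\frac1{8H},\qquad \kappa_0=\frac{3200H^2L}{\epsilon T},\qquad
\eta_1=\frac1{128H\tilde d},\qquad \kappa_1=\frac{2^{14}H\tilde dL}{T\sqrt\epsilon}.
\end{gathered}\tag{2}
$$
If $\tilde d>1/\sqrt\epsilon$, we instead take $\beta=\infty$ and $\kappa_1=0$. In both cases $\kappa_0H\le1$ and $\kappa_1H\le1$, so the query probabilities are valid.

To reach confidence $1-\delta$, we run Algorithm 1 independently $\lceil\log_2(2/\delta)\rceil$ times. We estimate the value of each output to accuracy $\epsilon/4$ from fresh episodes and keep the best.

**Theorem 1.** *Under Assumption 1, this procedure returns an $\epsilon$-competitive policy with probability at least $1-\delta$. It satisfies*
$$\mathrm{Queries}=O\Big(H^4L\log\frac2\delta\cdot\min\Big\{\frac1\epsilon,\ \frac{\tilde d}{\sqrt\epsilon}\Big\}\Big),\qquad \mathrm{Episodes}=O\Big(\frac{H^5L}{\epsilon^2}\log^2\frac2\delta\Big).$$

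**Intuition of proofs.** Here we suppress $H$, $L$ and $\tilde d$. Rewards alone enforce two properties on average over the rounds. The policy $\pi_t$ attains the initial forecast, and the forecasts satisfy $v_h\ge r_h+v_{h+1}$ on every test.

Consider the *excess* $(f^\star-v)_+$. Its initial value bounds the expert's lead, it cannot decrease in expectation when the expert acts, and it vanishes at the end. Since it is nonnegative, it suffices to match the expert's excess within a factor $1+1/H$ at each step. With $n$ queries, this costs an additive error of $w/n$, where $w$ is the average width. This already gives the rate $1/\epsilon$.

The branches reduce $w$. On a branch with $Z=1$, the slack $v-f^\star$ starts no larger than the version space's uncertainty at the branch point. The slack barely grows and the excess stays small, so $f^\star$ remains close to $v$. The expert's choices therefore have low variance on precisely the branches that matter. As a result, $n$ queries reduce $w$ to order $1/n$. The final error is of order $1/n^2$.

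**Comparison to AURORAE (Sekhari et al., 2023a).** Both algorithms keep one learner per step and use a version space to control queries. AURORAE learns from preferences without rewards. In the absence of a gap it may query in every round, which corresponds to $1/\epsilon^2$ queries. BOREAL uses rewards to raise its forecast, and the trunk spends queries only on the uncertainty that remains above it.

**Lower bounds.** Without further structure on the class, the rate $1/\epsilon$ is optimal. We prove this for a stronger type of learner. An *$(N,n)$-learner* may sample rewards and transitions at $N$ arbitrary state-action pairs and query the expert at $n$ arbitrary states, all adaptively. Put
$$K=\big\lceil\log_2\big(16(N+1)/\epsilon\big)\big\rceil,$$
which is logarithmic for any polynomial sample budget.

**Theorem 2.** *Let $\epsilon\le1/(32K)$ and $m\ge2K$. There is a class with $\log_2|\mathcal F|\le m$ and a family of instances with four actions, horizon $K+2$, deterministic experts, and $Q^{\pi_e}\in\mathcal F$, with the following property. Every $(N,n)$-learner that returns an $\epsilon$-competitive policy with probability at least $1/2$ on each instance has $n=\Omega(m/(K\epsilon))$.*

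## 4 Linear Action Values with Stochastic Dynamics

We now return to the case left open by Amortila et al. (2022).

**Assumption 2.** A known feature map $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$ satisfies $\|\phi\|_2\le1$. Moreover, $Q^{\pi_e}=\langle\theta^\star,\phi\rangle$ for some $\theta^\star$ with $\|\theta^\star\|_2\le B$, where $B\ge1$ is known.

Let $\Theta$ be the set of all $\theta$ with $\|\theta\|_2\le B$ and $0\le\langle\theta,\phi\rangle\le H$ everywhere. We run BOREAL on the linear functions indexed by a maximal $\xi$-separated subset of $\Theta$.

### 4.1 Theoretical Analysis

**Theorem 3.** *The following hold under Assumption 2.*

1. *BOREAL returns an $\epsilon$-competitive policy with probability at least $1-\delta$, using $\widetilde O(H^4d^2/\sqrt\epsilon)$ queries and $\widetilde O(H^5d/\epsilon^2)$ episodes. The notation hides powers of $\log(2dHB/(\epsilon\delta))$.*
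2. *Let $\epsilon\le1/(32K)$ and $d\ge4K$. There is a family of instances with four actions, horizon $K+2$, $B=\mathrm{poly}(d)$, and deterministic experts, with the following property. Every $(N,n)$-learner that returns an $\epsilon$-competitive policy with probability at least $1/2$ on each instance has*
$$n=\Omega\Big(\frac{d}{K^{3/2}\sqrt\epsilon}\Big).$$

Consequently, among learners with polynomial sample complexity, a query bound $\mathrm{poly}(d,H,\log(B/\epsilon))\cdot\epsilon^{-p}$ is achievable if and only if $p\ge1/2$.

**Comparison to DELPHI (Amortila et al., 2022).** When the dynamics and the expert are deterministic, one answer determines a Bellman equation. With stochastic dynamics, rare mistakes by the expert contribute to that equation and are hard to observe.

Our lower bound hides a bonus of size $s$ behind a combination lock, which pays from only an $\epsilon/s$ fraction of initial states. Mistakes at a rate of about $s$ make the expert's action values linear. Finding a useful initial state takes about $s/\epsilon$ queries, while seeing a mistake takes about $1/s$. These costs balance at $s\approx\sqrt\epsilon$.

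## 5 Discussion and Future Work

When only the expert's action values are realizable, imitation without rewards needs order $1/\epsilon^2$ queries. Rewards reduce this to $1/\epsilon$ for general classes and to $1/\sqrt\epsilon$ for classes of small eluder dimension, and both rates are optimal.

Our results settle the dependence on $\epsilon$ but not every polynomial factor. The linear bounds differ by a factor of $dH^4$, up to logarithms. BOREAL also enumerates the function class, so we make no claim of computational efficiency. Whether the same rates can be obtained from a regression oracle remains open.

## Appendix A: Preliminaries

We use two standard facts; see Cesa-Bianchi and Lugosi (2006).

**Lemma 1 (Exponential weights).** Consider at most $\exp(L)$ indices with gains $\widehat\Delta_t(k)\in[-2H,2H]$, where $L\le T$. Exponential weights with a uniform start and rate $\sqrt{L/T}/(2H)$ satisfies, for every $k$ and $t'\le T$,
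$$\sum_{t\le t'}\big(\widehat\Delta_t(k)-\langle\lambda_t,\widehat\Delta_t\rangle\big)\le4H\sqrt{TL}.$$

**Lemma 2 (Maximal inequality).** Suppose $n$ martingales start at zero and have at most $N$ increments each. Suppose that, given the past, each increment lies in an interval of length $2H$. Then the expected maximum of their final values is at most $H\sqrt{2N\ln n}$.

## Appendix B: Missing Proofs

### B.1 Supporting Lemmas

We analyze one run with the query budget removed, and restore the budget in Section B.2. Let $\tau$ be the first $t\le T$ with $f^\star\notin\mathcal F_t$, or $T+1$ if there is none. The event $\{t<\tau\}$ is determined before round $t$.

Let $\mathbb E_t$ condition on all rounds before $t$. For a quantity $X_t$ defined in each round, write
$$[\![X]\!]=\mathbb E\sum_{t<\tau}X_t .$$
Put $\Gamma=\epsilon T/(200H)$ and $\Lambda=T\sqrt\epsilon/64$. The parameter choices give
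$$9H\sqrt{TL}\le\frac\Gamma2,\qquad 2\xi T=\frac\Gamma2,\qquad \Gamma\le\Lambda,\qquad \frac{2L}{\eta_0\kappa_0}=\Gamma.\tag{3}$$
When $\tilde d\le1/\sqrt\epsilon$, we also have $2L/(\eta_1\kappa_1)=\Lambda$. There are at most $5H^2|\mathcal F|$ tests, and each matcher has at most $3|\mathcal F|^2$ scores. Both counts are at most $\exp(L)$.

At every visited state $x_h$, draw $\bar a_h\sim\pi_e(\cdot\mid x_h)$ independently. The learner sees this draw only if it queries. Set $f^\star(x_{H+1},\cdot)=0$ and
$$\zeta_h=f^\star(x_h,a_h)-r_h-f^\star(x_{h+1},\bar a_{h+1}).$$
The Bellman equation for $Q^{\pi_e}$ and Assumption 1 imply
$$\big|\mathbb E[\zeta_h\mid\text{everything up to the choice of }a_h]\big|\le2\xi.\tag{4}$$

**Lemma 3.** Fix a matcher with $\kappa>0$. Let $y_t(k)=G_k(\bar a)-G_k(a)$ be its score differences at its training step in round $t$, whether or not it queries. Then
$$\mathbb E\max_k\sum_{t<\tau}\big(y_t(k)-2\eta|y_t(k)|\big)\le\frac{2L}{\eta\kappa}.$$

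*Proof.* The choice of $a$ gives $\sum_k\omega_t(k)y_t(k)\le0$. Hence the total weight never increases, and $0<\omega_t(k)\le\exp(L)$.

Condition on the past and on the trajectories and expert draws of round $t$. These do not depend on the query coins of that round. If $b=0$, then $y_t(k)=0$ and nothing changes. Otherwise, let $u=\eta y_t(k)/b$, so that $|u|\le1/2$. Since $u/(1+u)\ge u-2u^2$ and $|y_t(k)|\le b$,
$$\mathbb E\,\frac{\omega_t(k)}{\omega_{t+1}(k)}=1-\kappa b\,\frac u{1+u}\le\exp\Big(-\eta\kappa\big(y_t(k)-2\eta|y_t(k)|\big)\Big).$$
Let $Y_t(k)=\sum_{s<t}(y_s(k)-2\eta|y_s(k)|)$. Then $\exp(\eta\kappa Y_t(k))/\omega_t(k)$ is a supermartingale that starts at $1$. Optional stopping and the bound on the weights give
$$\mathbb E\sum_k\exp(\eta\kappa Y_\tau(k))\le\exp(2L).$$
Jensen's inequality completes the proof. ∎

Let $\Delta_t(k)=\mathbb E_t\widehat\Delta_t(k)$. In particular, $\Delta_t(\mathrm{root})=\mathbb E_tv_1-V^{\pi_t}$.

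**Lemma 4.** In every round, $\langle\lambda_t,\Delta_t\rangle\le1/T$.

*Proof.* Fix the round and write $\gamma=1/T$. A *situation* $\sigma$ consists of a node, the state, the incoming flow $D$, and any inherited gate and branch point. Let $J(\sigma)\in[0,H]$ be the expected remaining return of $\pi_t$ from $\sigma$. Define
$$\Phi(\sigma)=D\,\mathbb E_{v\sim\mu}[v-\gamma]+\sum_c\mathbb E\big[U_c(v_h)\,(r_h+v_{h+1}-\gamma-v_h)\ \big|\ \sigma\big].$$
The sum is over all edges $c$ in the subtree below the node. In each term, $h$ is the step of $c$, and the expectation is for running a path through $c$ from $\sigma$. After the last step, we set $\Phi=-\gamma D$ and $J=0$.

We prove $\Phi(\sigma)\le D\,J(\sigma)$ by backward induction. It holds after the last step. For an edge $c$ leaving the node and a forecast $v$, let $r$ and $\sigma'$ be the resulting reward and situation. The flow of $\sigma'$ is $U_c(v)$, so
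$$\Phi(\sigma)=\mathbb E_{v\sim\mu}\Big[D(v-\gamma)+\sum_c\mathbb E\big[U_c(v)(r-v)+\Phi(\sigma')\ \big|\ v,c\big]\Big],$$
where the sum is now over the edges leaving the node.

Let $\bar U=\mathbb E_\mu U(v)$. The definition of $\pi_t$ gives
$$\mathbb E_{v\sim\mu}\sum_cU_c(v)\,\mathbb E[r+J(\sigma')\mid v,c]=\bar U\,J(\sigma),$$
which also holds when $\bar U=0$. By the induction hypothesis,
$$\Phi(\sigma)\le\mathbb E_{v\sim\mu}\big[D(v-\gamma)-U(v)v\big]+\bar U\,J(\sigma).$$
We check the three cases in the definition of $\mu$.

1. If $v=0$ and $\bar U\le D$, the right side is at most $DJ(\sigma)$, because $J(\sigma)\ge0$.
2. If $v=H$ and $\bar U\ge D$, it is at most $DJ(\sigma)+(\bar U-D)(J(\sigma)-H)\le DJ(\sigma)$.
3. Otherwise $\bar U=D$ and $v-\gamma\le v_0\le v$. The expectation is then at most $(D-\bar U)v_0=0$.

This completes the induction.

Now take $\sigma$ at the root and average over the initial state. The inequality becomes
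$$\langle\lambda_t,\Delta_t\rangle\le\gamma\Big(\lambda_t(\mathrm{root})+\sum_{c,g}\lambda_t(c,g)\,\mathbb E_tg\Big)\le\gamma.\qquad∎$$

**Lemma 5.** Every test $k$ satisfies $\mathbb E\big(\sum_{t<\tau}\Delta_t(k)\big)_+\le\Gamma/2$.

*Proof.* Let $X_t=\widehat\Delta_t(k)-\langle\lambda_t,\widehat\Delta_t\rangle$, so that $|X_t|\le4H$. Lemmas 4 and 1 give
$$\sum_{t<\tau}\Delta_t(k)\le1+\sum_{t<\tau}\mathbb E_tX_t\le1+4H\sqrt{TL}+\Big|\sum_{t<\tau}(\mathbb E_tX_t-X_t)\Big|.$$
The last sum is a stopped martingale with second moment at most $16H^2T$. The expectation of the right side is therefore at most $9H\sqrt{TL}$. Now apply (3). ∎

Fix a path $i\in\{0,\dots,H\}$ with gate $Z$, where $Z=1$ for the trunk. For $h\ge\max\{i,1\}$, define the excesses and slacks
$$P_h=[\![Z(f^\star(x_h,a_h)-v_h)_+]\!],\qquad M_h=[\![Z(v_h-f^\star(x_h,a_h))]\!].$$
Define $\bar P_h$ and $\bar M_h$ in the same way, with $\bar a_h$ in place of $a_h$. Note that $\bar P_{H+1}=\bar M_{H+1}=0$.

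**Lemma 6.** On every path $i$ and for $\max\{i,1\}\le h\le H$,
$$P_h\le\bar P_{h+1}+\Gamma,\qquad \bar M_{h+1}\le M_h+\Gamma.$$

*Proof.* We use the identity
$$f^\star(x_h,a_h)-v_h=\zeta_h+(r_h+v_{h+1}-v_h)+\big(f^\star(x_{h+1},\bar a_{h+1})-v_{h+1}\big).$$
Multiply it by a test $g$ of edge $(i,h)$ and apply $[\![\cdot]\!]$. By (3) and (4), the first term contributes at most $\Gamma/2$. By Lemma 5, so does the second. Taking $g=Z\,\mathbf 1\{f^\star(x_h,a_h)>v_h\}$ gives the first claim, and taking $g=Z$ gives the second. ∎

**Lemma 7.** With probability at least $9/10$,
$$\sum_{t<\tau}(V^{\pi_e}-V^{\pi_t})\le\epsilon T/2.$$

*Proof.* We work on the trunk. For $t<\tau$, the score of $f^\star$ is $(f^\star(x,a)-v)_+$, since the truncation at $w_t$ has no effect. Lemma 3 and (3) give
$$\bar P_h-P_h\le2\eta_0(\bar P_h+P_h)+\Gamma.$$
Rearranging and applying Lemma 6,
$$\bar P_h\le(1+1/H)P_h+2\Gamma\le(1+1/H)(\bar P_{h+1}+3\Gamma).$$
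Since $(1+1/H)^H\le3$, we obtain $\bar P_1\le9H\Gamma$.

The sum in the lemma is at most the nonnegative random variable
$$\xi T+\sum_{t<\tau}\mathbb E_t\big(f^\star(x_1,\bar a_1)-v_1\big)_++\Big(\sum_{t<\tau}\Delta_t(\mathrm{root})\Big)_+ .$$
By Lemma 5, its expectation is at most $\bar P_1+\Gamma\le10H\Gamma=\epsilon T/20$. Markov's inequality proves the claim. ∎

The remaining lemmas assume $\tilde d\le1/\sqrt\epsilon$. Let
$$\operatorname{diam}_t(z)=\max_{f,f'\in\mathcal F_t}\big(f(z)-f'(z)\big),\qquad W_i=\mathbb E\sum_{t<\tau}Z_{t,i}\operatorname{diam}_t(z_{t,i}).$$

**Lemma 8.** We have $\sum_{i\in[H]}W_i\le\tilde d\beta$.

*Proof.* List the branch points with $Z_{t,i}=1$ and $t<\tau$ in lexicographic order of $(t,i)$. For each point, choose a pair $f,f'\in\mathcal F_t$ attaining its diameter.

Adding the version-space constraints for $(f,f')$ and $(f',f)$ cancels the returns. It shows that $|f-f'|$ sums to at most $2\beta$ over the listed points of earlier rounds. Earlier points of the same round add at most $H^2\le\beta$. Hence the sum over all predecessors is at most $3\beta$.

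Fix $\alpha\ge\sqrt\epsilon$, and process the points of diameter greater than $\alpha$ in order. Place each in the first bucket on which its pair satisfies $\sum|f-f'|\le\alpha$, opening a new bucket if necessary. At most $3\beta/\alpha+1$ buckets are used. Within a bucket, every point is $\alpha$-independent of its predecessors, because the $\ell_2$ norm is at most the $\ell_1$ norm. Each bucket therefore holds at most $d_E$ points.

Integrating over $\alpha$, the sum of the diameters is at most
$$HT\sqrt\epsilon+\int_{\sqrt\epsilon}^Hd_E\Big(\frac{3\beta}\alpha+1\Big)d\alpha\le\beta+3d_E\beta\ln\frac H{\sqrt\epsilon}+d_EH\le\tilde d\beta.\qquad∎$$

On branch $i$, define
$$S_h=\big[\!\big[Z\big(|f^\star(x_h,a_h)-v_h|+|f^\star(x_h,\bar a_h)-v_h|\big)\big]\!\big],\qquad \mathcal E_i=2\eta_1\sum_{h=i+1}^HS_h+H(\Lambda+\Gamma).$$

**Lemma 9.** On branch $i$ we have $P_i\le\mathcal E_i$. Moreover, $\sum_i\mathcal E_i\le\beta/8$.

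*Proof.* For $h>i$, every score in (1) with $f=f^\star$ has $[\![\,|y|\,]\!]\le S_h$. Applying Lemma 3 to the first two scores gives
$$\bar P_h\le P_h+2\eta_1S_h+\Lambda,\qquad M_h\le\bar M_h+2\eta_1S_h+\Lambda.$$

Combine the first inequality with Lemma 6, working backward from $\bar P_{H+1}=0$. This gives $P_h\le\mathcal E_i$ for $h\ge i$, and $\bar P_h\le\mathcal E_i$ for $h>i$.

Combine the second inequality with Lemma 6, working forward from step $i$. This gives $M_h,\bar M_h\le M_i+\mathcal E_i$ for $h>i$.

If $Z=1$, some $f\in\mathcal F_t$ has $f(z)>v_i$. Since $f^\star\in\mathcal F_t$ for $t<\tau$, it follows that $v_i-f^\star(z)\le\operatorname{diam}_t(z)$. Hence $M_i\le W_i$.

The identity $|u|=-u+2u_+$ now gives, for $h>i$,
$$S_h=M_h+\bar M_h+2P_h+2\bar P_h\le2W_i+6\mathcal E_i.$$
Substitute this into the definition of $\mathcal E_i$ and use $12\eta_1H\le1/2$ to obtain
$$\mathcal E_i\le8\eta_1HW_i+2H(\Lambda+\Gamma).$$
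Summing over $i$ and applying Lemma 8 and (3),
$$\sum_i\mathcal E_i\le8\eta_1H\tilde d\beta+4H^2\Lambda=\frac\beta{16}+\frac\beta{16}.\qquad∎$$

**Lemma 10.** We have $\Pr(\tau\le T)\le1/8$.

*Proof.* Let $\chi_{t,i}(f')=Z_{t,i}\operatorname{sgn}(f^\star(z_{t,i})-f'(z_{t,i}))$, and define
$$X=\max_{f'\in\mathcal F}\sum_{t<\tau}\sum_i\chi_{t,i}(f')\big(f^\star(z_{t,i})-R_{t,i}\big).$$
Taking $f'=f^\star$ shows that $X\ge0$. If $\tau\le T$, then $X>\beta$. On branch $i$, telescoping gives
$$f^\star(z_{t,i})-R_{t,i}=\sum_{h=i}^H\zeta_h+\sum_{h=i+1}^H\big(f^\star(x_h,\bar a_h)-f^\star(x_h,a_h)\big).$$
We bound the contributions of these two sums to $\mathbb EX$ separately.

There are at most $H^2T$ terms $\zeta_h$ in total. Given the past, each lies in an interval of length $H+1\le2H$, and its multiplier $\chi_{t,i}(f')$ is already determined. By (3), (4) and Lemma 2, their contribution is at most
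$$2\xi H^2T+H^2\sqrt{2TL}\le H^2\Gamma.$$

For fixed $(i,h)$, the terms of the second sum, multiplied by $\chi_{t,i}(f')$, are the differences of the third score in (1). Their absolute values are at most $Z|f^\star(x_h,\bar a_h)-f^\star(x_h,a_h)|$, uniformly in $f'$. By Lemma 3, the expected maximum over $f'$ of their sum is at most $\Lambda+2\eta_1S_h$.

Adding these bounds gives $\mathbb EX\le\sum_i\mathcal E_i\le\beta/8$. Markov's inequality completes the proof. ∎

### B.2 Proof of Theorem 1

We first bound the expected number of queries in the rounds $t<\tau$.

Suppose $\tilde d>1/\sqrt\epsilon$. Then $\tau=T+1$ and only the trunk queries. Since $w_t\le H$, the expected number of queries is at most
$$\kappa_0H^2T=3200H^4L/\epsilon\le n_{\max}/8.$$

Suppose instead that $\tilde d\le1/\sqrt\epsilon$. There are at most $H^2$ branch matchers. In expectation, they make at most
$$\kappa_1H^3T=2^{14}H^4\tilde dL/\sqrt\epsilon$$
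queries. Given the earlier rounds, $(x_i,v_i)$ has the same distribution on the trunk and on path $i$. On path $i$, for $t<\tau$,
$$w_t(x_i,v_i)\le Z\operatorname{diam}_t(z)+Z\big(f^\star(z)-v_i\big)_+ .$$
By Lemmas 8 and 9, the expected number of trunk queries is at most
$$\kappa_0\sum_i(W_i+\mathcal E_i)\le2\kappa_0\tilde d\beta=6400H^4\tilde dL/\sqrt\epsilon.$$
The total is again at most $n_{\max}/8$.

In both cases, the budget is exceeded before round $\tau$ with probability at most $1/8$. Combine this with Lemma 7 and, in the second case, Lemma 10. With probability at least $1-\frac18-\frac18-\frac1{10}>\frac12$, the run completes all $T$ rounds and its output is $\epsilon/2$-competitive.

Among $\lceil\log_2(2/\delta)\rceil$ independent runs, one succeeds except with probability $\delta/2$. By Hoeffding's inequality, $O(H^2\epsilon^{-2}\log(2/\delta))$ episodes per output estimate all their values within $\epsilon/4$, except with probability $\delta/2$. The selected policy is then $\epsilon$-competitive. Each run uses at most $n_{\max}$ queries and $(H+2)T$ episodes, which gives the stated bounds. ∎

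### B.3 Proof of Theorem 2

We describe a family that serves for both lower bounds. Its parameters are integers $J\ge1$ and $1\le\ell\le K$, and a bonus $s\in(0,1/2]$.

**The MDP.** There are $J$ copies. Copy $j$ has a secret door $y_j\in\{0,1\}^\ell$ and a secret key $u_j\in\{0,1\}^K$. The initial state is a uniform pair $(j,y)\in[J]\times\{0,1\}^\ell$, and $H=K+2$. Actions are pairs $(b,b')\in\{0,1\}^2$. Every action pays $(1-b')/2$, so choosing $b'=1$ is a mistake.

At the initial state, $b=0$ leads to an absorbing state, and $b=1$ enters the lock with the empty string. A lock state is a tuple $(j,y,p,o)$. Here $p$ is a binary string of length at most $K$, and the tag $o$ is a fresh uniform point on the circle $\mathbb R/\mathbb Z$.

If $|p|<K$, the action appends $b$ to $p$. The action that completes $p=u_j$ pays the additional bonus $s$ if $y=y_j$. The step with $|p|=K$ is the last one. Transitions do not depend on the secrets.

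**The expert.** If $y=y_j$, the expert enters the lock and, at any string $p$ with $|p|<K$, plays bit $|p|+1$ of $u_j$. In all other cases it plays $b=0$.

The expert plays $b'=0$ except at lock states whose tag lies in an arc of length $\nu_j(y,p)$. These lengths may depend on $(y_j,u_j)$, and they satisfy $0\le\nu_j(y,p)\le2^{-\ell}$. They vanish when $y=y_j$ and $p$ is a prefix of $u_j$. The positions of the arcs are part of the instance, so the expert is deterministic.

**Lemma 11.** Suppose $\epsilon\le s2^{-\ell}/2$. If an $(N,n)$-learner returns an $\epsilon$-competitive policy with probability at least $1/2$ on every instance of this family, then $n\ge J2^\ell/256$.

*Proof.* Draw all secrets and arc positions independently and uniformly. Let $\rho_j$ be the probability that the output policy, started from $(j,y_j)$, completes $u_j$. Then
$$V^{\pi_e}=\frac H2+s2^{-\ell},\qquad V^{\hat\pi}\le\frac H2+s2^{-\ell}\cdot\frac1J\sum_j\rho_j.$$
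Success requires $J^{-1}\sum_j\rho_j\ge1/2$. Hence $\mathbb E[J^{-1}\sum_j\rho_j]\ge1/4$.

Fix $j$. Couple the real run with a null run in which copy $j$ pays no bonus and its expert always answers $(0,0)$. The null run is independent of $y_j$, $u_j$, and the arc positions of copy $j$. This has three consequences.

- Each of its queries to copy $j$ has a different real answer with probability at most $2\cdot2^{-\ell}$, since this requires the secret door or a tag inside an arc.
- Each of its samples has a different real reward with probability at most $2^{-K}$.
- Its output policy has $\mathbb E\rho_j\le2^{-K}$, since a policy observes nothing about $u_j$ before completing its string.

Let $A_j$ be the event that the real run makes at most $2^\ell/32$ queries to copy $j$. On $A_j$, either the two runs coincide, or they first differ at a sample or at one of the first $2^\ell/32$ queries to that copy. Therefore
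$$\mathbb E[\rho_j\mathbf 1_{A_j}]\le\frac1{16}+(N+1)2^{-K}\le\frac18.$$
In any run, at most $32n/2^\ell$ of the events $A_j$ fail. Averaging over $j$ gives
$$\frac14\le\frac18+\frac{32n}{J2^\ell},$$
which proves the lemma. ∎

For Theorem 2, take $s=1/2$, $\nu_j\equiv0$, $\ell=\lfloor\log_2(1/(4\epsilon))\rfloor$, and $J=\lfloor m/(2K)\rfloor$. Let $\mathcal F$ consist of the functions $Q^{\pi_e}$ for all choices of the secrets. Then $\log_2|\mathcal F|\le J(K+\ell)\le m$. Since $\epsilon\le s2^{-\ell}/2$ and $2^\ell\ge1/(8\epsilon)$, Lemma 11 gives $n=\Omega(m/(K\epsilon))$. ∎

### B.4 Proof of Theorem 3

**Proof of the first claim.** A maximal $\xi$-separated subset of $\Theta$ is a $\xi$-cover of size at most $(1+2B/\xi)^d$. Since $\theta^\star\in\Theta$, the resulting class satisfies Assumption 1, with $L=\widetilde O(d)$. It is a subset of a bounded linear class, so $d_E=O(d\log(2B/\epsilon))$ by Russo and Van Roy (2013). Theorem 1 gives the result.

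**Proof of the second claim.** We use the family of Section B.3. Let $\ell$ be the largest integer with $4^\ell\le1/(8K\epsilon)$, so that $1\le\ell\le K$. Set
$$s=\frac{2^{-\ell}}{4K},\qquad J=\Big\lfloor\frac{d-1}{2K}\Big\rfloor.$$
Then $\epsilon\le s2^{-\ell}/2$. It remains to choose the arc lengths so that $Q^{\pi_e}$ is linear.

Fix a copy $j$. Let $\operatorname{dist}(y)$ be the Hamming distance from $y$ to $y_j$. Let $\operatorname{err}(p)$ be the Hamming distance from $p$ to the prefix of $u_j$ of the same length. Define
$$q(y,p)=1-\operatorname{err}(p)-(1+K-|p|)\operatorname{dist}(y).$$
For $|p|<K$, let $p^+$ be $p$ extended by the expert's bit. Set
$$\nu_j(y,p)=\begin{cases}2s\big(q(y,p^+)-q(y,p)\big),&|p|<K,\\[2pt]2s\big(\mathbf 1\{(y,p)=(y_j,u_j)\}-q(y,p)\big),&|p|=K.\end{cases}$$

We first check that these lengths are admissible.

- If $|p|<K$ and $y=y_j$, the expression in parentheses is zero.
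- If $|p|<K$ and $y\ne y_j$, it is $\operatorname{dist}(y)$ minus the next bit of $u_j$, which lies in $[0,\ell]$.
- If $|p|=K$, it is zero at $(y_j,u_j)$. Elsewhere it equals $\operatorname{err}(p)+\operatorname{dist}(y)-1\in[0,2K]$.

Thus $0\le\nu_j\le4Ks=2^{-\ell}$, and the lengths vanish where required.

Next, we claim that an action $(b,b')$ at step $h$ that leads to a lock state with string $p$ has
$$Q^{\pi_e}=\frac{H-h+1-b'}2+s\,q(y,p).\tag{5}$$
Every other action leads to the absorbing state or ends the episode, and has $Q^{\pi_e}=(H-h+1-b')/2$.

We prove (5) by backward induction on $|p|$. If $|p|=K$, then $h=H-1$, and the action value is
$$\frac{1-b'}2+s\,\mathbf 1\{(y,p)=(y_j,u_j)\}+\frac{1-\nu_j(y,p)}2=\frac{2-b'}2+s\,q(y,p).$$
If $|p|<K$, averaging the induction hypothesis over the next tag gives
$$\frac{1-b'}2+\frac{H-h-\nu_j(y,p)}2+s\,q(y,p^+)=\frac{H-h+1-b'}2+s\,q(y,p).$$

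For each state-action pair, $q$ is affine in the bits of $(y_j,u_j)$, with coefficients that do not depend on the instance. Hence $Q^{\pi_e}$ is linear in the vector consisting of $1$ and all the secret bits. This vector has dimension $1+J(K+\ell)\le d$, and we pad it with zeros. Its norm and the feature norms are polynomial in $d$. After rescaling, Assumption 2 holds with $B=\mathrm{poly}(d)$.

Finally, $J\ge d/(8K)$ and $2^\ell\ge\frac12(8K\epsilon)^{-1/2}$. Lemma 11 gives $n=\Omega\big(d/(K^{3/2}\sqrt\epsilon)\big)$. ∎
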